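# Exactly Fair Release of Differentially Private Data under Arbitrary Linear Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Private census tables must be non-negative and must agree with known linear invariants. The projections that enforce these requirements bias some counts upward and others downward. This paper shows that, unless some counts are very small, the requirements themselves force no bias. For every system of linear invariants, in every dimension, and for every $t>1/\epsilon$, it constructs a pure $\epsilon$-differentially private mechanism whose output is always feasible and is exactly unbiased whenever all counts are at least $t$. No threshold below $1/\epsilon$ works for all systems. As $\epsilon t$ grows, the covariance is at most $1+O(1/(\epsilon t))$ times that of the Laplace release that ignores non-negativity. A variant also attains the optimal order of worst-case unfairness over all datasets, including those with zeros. An analogous result holds for concentrated differential privacy, although no post-processing of Gaussian noise can achieve it.

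## 1 Introduction

Statistical agencies that adopt differential privacy (DP) still have to publish tables that look like data. Counts cannot be negative, regions must add up across the geographic hierarchy, and some totals must be reported exactly. The 2020 U.S. Census met these requirements by adding noise and then fitting a feasible table [Abowd et al., 2022].

Zhu, Fioretto, and Van Hentenryck [2022] showed that this last step is unfair. Even with a single known total, projection gives different biases to different entities on every dataset except the uniform one. These errors accumulate when many small communities are aggregated. Their work raises a question: *is the unfairness a price of privacy and feasibility, or only of the way feasibility is restored?*

This paper answers the question for arbitrary linear invariants. It makes three contributions.

1. **Exact fairness at a dimension-free threshold.** Pure DP, non-negativity, all invariants, and zero bias can be achieved together once the counts are at least some $t>1/\epsilon$. The constant is sharp. The extra variance vanishes as $\epsilon t$ grows, uniformly in the number of counts and in the invariants (Theorem 1).
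2. **Optimal worst-case unfairness.** One mechanism is exactly fair above a threshold of order $1/\epsilon$ and has unfairness $O(\epsilon^{-1}\ln n)$ on every dataset of $n$ counts. No private mechanism improves this order in general (Theorem 2 and Proposition 3).
3. **Gaussian accuracy.** Exact fairness at a dimension-free threshold also holds under concentrated DP, with no increase in covariance (Theorem 3).

Sections 2–5 give the background and motivation. Sections 6 and 7 contain the first two contributions, and Section 8 contains the third. Proofs not given in the text are in the Appendix.

## 2 Related Work

Pujol et al. [2020] and Tran et al. [2021] documented the disparate effects of DP noise on decisions. Zhu et al. [2021, 2022] bounded the bias and unfairness of projections. McGlinchey and Mason [2021] showed that non-negative variants of the Laplace mechanism are biased. Abowd et al. [2021] proved that non-negativity forces a logarithmic loss of accuracy on sparse data.

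Earlier unbiased mechanisms give up one of the requirements. Those of Gao et al. [2022], Dharangutte et al. [2023], and Lafferty and Roy [2026] preserve linear invariants but may output negative counts. Zhang et al. [2023] obtain bounded unbiased outputs for scalar queries. The debiasing methods of Calmon et al. [2025], Hillebrand et al. [2026], and Du et al. [2026] do not confine the estimate to a feasible region. Conditioning on feasibility [Gong and Meng, 2020] respects every constraint but generally introduces bias.

The construction below draws on several known ideas. If $\theta$ has density proportional to $e^{-\Psi}$, then $\nabla\Psi(\theta)$ has mean zero. This fact underlies conjugate priors [Diaconis and Ylvisaker, 1979] and moment measures [Cordero-Erausquin and Klartag, 2015]. Lemma 2 is a form of the associated Stein identity of Fathi [2019], proved here directly. Determinantal weights with a prescribed mean occur in barycentric coordinates [Warren, 1996] and Bernoulli factories [Niazadeh et al., 2021]. A similar Jacobian occurs in objective perturbation [Chaudhuri et al., 2011].

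*The new ingredient is a data-dependent potential for which the resulting release is purely private, with privacy and variance bounds that do not depend on the invariants.*

## 3 Preliminaries: Differential Privacy

When invariants are public, it is customary to compare the datasets that satisfy them according to their distance [Dharangutte et al., 2023].

**Definition 1.** A mechanism $\mathcal M$ is *$\epsilon$-private* if, for all datasets $x,x'$ in its domain and all events $O$,
$$\Pr[\mathcal M(x)\in O]\le e^{\epsilon\|x-x'\|_1}\Pr[\mathcal M(x')\in O].$$

If neighboring datasets are at distance at most $\Delta$, this implies pure $\epsilon\Delta$-DP. Adding independent Laplace noise of scale $1/\epsilon$ is $\epsilon$-private [Dwork et al., 2006]. The bound on likelihood ratios gives, for every integrable $f$,
$$|\mathbb E f(\mathcal M(x'))-\mathbb E f(\mathcal M(x))|\le\big(e^{\epsilon\|x-x'\|_1}-1\big)\,\mathbb E|f(\mathcal M(x))|.\tag{1}$$

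## 4 Settings and Goals

A public real matrix $A$ and a public vector $b$ describe the invariants. Define
$$\mathcal K=\{v\in\mathbb R^n: Av=b,\ v\ge0\},\qquad \mathcal K_t=\{v\in\mathcal K: v\ge t\mathbf 1\}.$$
The true data $x$ may be any point of $\mathcal K$. A mechanism is *feasible* if its output always lies in $\mathcal K$.

Let $\mathcal L=\ker A$ have dimension $d$. Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal L$, and put $\Pi=UU^\top$. Counts that are constant on $\mathcal K$ are public and are deleted beforehand. Hence $\mathcal K$ contains a strictly positive point, and no row of $U$ is zero.

**Definition 2** [Zhu et al., 2022]. The *bias* of $\mathcal M$ at $x$ is $\mathcal B(x)=\mathbb E\mathcal M(x)-x$. The mechanism is *$\alpha$-fair* at $x$ if $\max_i\mathcal B(x)_i-\min_i\mathcal B(x)_i\le\alpha$.

The goal is a feasible mechanism that is private on all of $\mathcal K$ and has zero bias on $\mathcal K_t$, for $t$ as small as possible. The accuracy benchmark is the Laplace mechanism followed by projection onto $\{Av=b\}$. It is unbiased and has covariance $2\epsilon^{-2}\Pi$, but it outputs negative counts.

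## 5 Motivating Applications

**Small communities.** Suppose that the total is fixed, half of the counts equal $t$, and the others are very large. Add Laplace noise of scale $\lambda=1/\epsilon$ and project onto $\mathcal K$. By Lemma 3 of Zhu et al. [2022], the biases of a small and a large count differ by at least about $\frac\lambda2e^{-t/\lambda}$ when $n$ is large. For $t=2\lambda$, the small communities are therefore overcounted by $\Omega(n\lambda)$ in total. At the same $\epsilon$, Theorem 1 estimates their total with zero bias and standard deviation $O(\sqrt n\,\lambda)$.

**Overlapping invariants.** Real releases have many constraints, such as the margins of multi-way tables at several geographic levels. Repairing one negative entry then moves many others. At $t=O(\lambda)$, a constant fraction of the noisy counts may be negative, so infeasibility cannot be treated as a rare event.

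## 6 Exact Fairness in Data Release

The mechanism restricts a product of Laplace-like weights to $\mathcal K$ and multiplies it by a determinant. The determinant cancels the bias exactly.

Fix a scale $\lambda>0$, a threshold $t>0$, and a width $\delta\in(0,t)$. Put $\tau=t-\delta$. For $x\in\mathbb R^n$, let $\bar x_i=\max\{x_i,t\}$, and define for $y>0$
$$G_i(y)=\Big(1+\frac{|y-x_i|}{\lambda}\Big)e^{-|y-x_i|/\lambda}\min\Big\{\frac y\delta,1\Big\},$$
$$h_i(y)=\frac1{\lambda(\lambda+|y-x_i|)}+\frac{\mathbf 1[y<\delta]}{y(\bar x_i-y)}.$$
Let $p_i=h_iG_i$, and extend $G_i$ and $p_i$ by zero to $y\le0$. Both are $O((1+y)e^{-y/\lambda})$ on $y>0$, and $G_i$ is Lipschitz on $\mathbb R$. When $x_i\ge t$, differentiation gives
$$G_i'(y)=-(y-x_i)\,p_i(y)\quad\text{for almost every }y.\tag{2}$$

For a positive vector $y$, let $H(y)=\operatorname{diag}(h_1(y_1),\dots,h_n(y_n))$ and
$$F_x(y)=\det\big(U^\top H(y)U\big)\prod_{i=1}^nG_i(y_i).$$
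Set $F_x=0$ elsewhere. Writing $U_S$ for the rows of $U$ indexed by $S$, the Cauchy–Binet formula gives
$$F_x(y)=\sum_{|S|=d}\det(U_S)^2\prod_{i\in S}p_i(y_i)\prod_{i\notin S}G_i(y_i).\tag{3}$$
Thus $Z(x)=\int_{x+\mathcal L}F_x(y)\,dy$ is finite. It is positive whenever $x+\mathcal L$ contains a positive point.

**Definition 3 (Determinantal mechanism).** On an input $x$ with $Ax=b$, the mechanism $\mathcal D_{\lambda,t,\delta}$ outputs a point of $\mathcal K$ with density $F_x/Z(x)$.

The input may have small or even negative entries. Each $x_i$ enters each term of (3) through only one factor, which yields privacy.

**Lemma 1.** *For every positive $y$, the function $x\mapsto\ln F_x(y)$ is Lipschitz, with slopes in $[-1/\lambda-1/\tau,\,1/\lambda]$ in each coordinate. The mechanism $\mathcal D_{\lambda,t,\delta}$ is $(2/\lambda+1/\tau)$-private on $\{Ax=b\}$.*

The next lemma is the source of unbiasedness. Define
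$$\Sigma(y)=U\big(U^\top H(y)U\big)^{-1}U^\top.$$
Since $H^{1/2}\Sigma H^{1/2}$ is an orthogonal projection, $0\preceq\Sigma\preceq H^{-1}$ for every $A$.

**Lemma 2.** *Let $x\in\mathcal K_t$ and $Y=\mathcal D_{\lambda,t,\delta}(x)$. For every index $j$ and every locally Lipschitz $\varphi:\mathbb R\to\mathbb R$ with polynomially bounded derivative,*
$$\mathbb E[(Y-x)\,\varphi(Y_j)]=\mathbb E[\Sigma(Y)e_j\,\varphi'(Y_j)].\tag{4}$$
*In particular, if $\varphi$ is non-decreasing,*
$$\mathbb E[(Y_j-x_j)\,\varphi(Y_j)]\le\mathbb E[\varphi'(Y_j)/h_j(Y_j)].\tag{5}$$

The invariants do not appear in (5). This gives error bounds that match those of Laplace noise of scale $\lambda$.

**Proposition 1.** *For $x\in\mathcal K_t$, the output $Y=\mathcal D_{\lambda,t,\delta}(x)$ satisfies*
$$\mathbb EY=x,\qquad\operatorname{Cov}(Y)\preceq2\lambda^2\Pi,\qquad\mathbb E|Y_j-x_j|^k\le k!\,\lambda^k\quad(k=1,2,\dots).$$

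The factor 2 in Lemma 1 comes from the normalizer $Z$. The following lemma makes it possible to remove that factor.

**Lemma 3.** *If $Ax=b$, then $Z(x)\le Z(\bar x)$. On $[t,\infty)^n$, the function $\ln Z$ is Lipschitz, with slopes in $[-1/\tau,0]$ in each coordinate.*

These results combine into the main theorem.

**Theorem 1.** *Let $A$ and $b$ be arbitrary, and let $s=\epsilon t>1$. There is a feasible mechanism $\mathcal M$, $\epsilon$-private on all of $\mathcal K$, such that every $x\in\mathcal K_t$ satisfies*
$$\mathbb E\mathcal M(x)=x,\qquad\operatorname{Cov}(\mathcal M(x))\preceq c(s)\cdot\frac2{\epsilon^2}\,\Pi.$$
*One may take $c(s)=5s^2/(s-1)^2$. For $s\ge16$, one may also take*
$$c(s)=\Big(\frac s{s-7}\Big)^2\Big(1+\frac{120}{s-7}\Big)=1+O(1/s).$$

*Proof.* For the first bound, choose $\delta$ so small that $\epsilon\tau>1$, and set $\lambda=2/(\epsilon-1/\tau)$. By Lemma 1 and Proposition 1, $\mathcal D_{\lambda,t,\delta}$ satisfies the claims with factor $4/(1-1/(\epsilon\tau))^2$. This is at most $5s^2/(s-1)^2$ for small $\delta$.

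For the second bound, set
$$1/\lambda=\epsilon-7/t,\qquad\gamma=8\lambda/t=8/(s-7)<1.$$
Let $\mathcal D=\mathcal D_{\lambda,t/2,t/6}$ and $\mathcal D'=\mathcal D_{4\lambda,t/2,t/6}$. In the rest of this proof, $F_x$, $Z$, and $\bar x$ refer to $\mathcal D$, so $\tau=t/3$. Define
$$\rho(x)=\max_i(t-x_i)_+,\qquad w(x)=(1-\gamma)\,e^{-4\rho(x)/t}\,\frac{Z(x)}{Z(\bar x)}.$$
By Lemma 3, $0<w(x)<1$. The mechanism runs $\mathcal D$ with probability $w(x)$ and runs $\mathcal D'$ otherwise.

The first branch contributes the density
$$(1-\gamma)\,e^{-4\rho(x)/t}F_x(y)/Z(\bar x).$$
By Lemmas 1 and 3, its logarithm is Lipschitz in $x$ for the $\ell_1$ norm, with constant $4/t+1/\lambda+3/t=\epsilon$. Integrating over $y\in\mathcal K$ shows that $\ln w$ is also $\epsilon$-Lipschitz on $\mathcal K$.

For the second branch, follow a segment in $\mathcal K$ at unit $\ell_1$ speed. Almost everywhere,
$$|(\ln(1-w))'|=\frac w{1-w}\,|(\ln w)'|.$$
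Where $\rho\le t/2$, one has $\bar x=x$, so the right side is at most $\gamma^{-1}\cdot4/t=1/(2\lambda)$. Elsewhere $w\le e^{-2}$, so it is at most $\epsilon/6\le1/(2\lambda)$. By Lemma 1, $\mathcal D'$ is $(1/(2\lambda)+3/t)$-private. The second branch therefore satisfies the privacy inequality with constant $1/\lambda+3/t\le\epsilon$. Adding the two branches proves privacy.

On $\mathcal K_t$, one has $w=1-\gamma$, and both branches are unbiased. By Proposition 1, the covariance is at most $2\lambda^2(1+15\gamma)\Pi$, which is the stated bound. ∎

The threshold and the scale of the error are both forced by privacy.

**Proposition 2.** *Let $\mathcal M$ be feasible, $\epsilon$-private, and unbiased on $\mathcal K_t$. Suppose that $\|v\|_1=1$ and that $x+av\in\mathcal K_t$ for all small $a\ge0$. Then*
$$\min\{x_i,\ \mathbb E|\mathcal M(x)_i-x_i|\}\ge|v_i|/\epsilon\qquad\text{for every }i.$$

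**Example 1 (Sharpness).** If count $i$ appears in no invariant, take $x_i=t$ and $v=e_i$. Then $t\ge1/\epsilon$, so the threshold in Theorem 1 cannot be lowered.

**Example 2 (Totals and margins).** For a sufficiently large fixed total, $v=(e_i-e_j)/2$ gives $t\ge1/(2\epsilon)$. For two-way tables with sufficiently large fixed margins, a move on four cells gives $t\ge1/(4\epsilon)$. In both cases, the standard deviation of each count must also be $\Omega(1/\epsilon)$.

## 7 Mechanisms for Datasets with Small Counts

Theorem 1 protects every dataset, but its accuracy guarantee covers only $\mathcal K_t$. By Proposition 2, some bias near the boundary is unavoidable. This section bounds that bias on all of $\mathcal K$.

The idea is to switch gradually to an $\ell_\infty$ projection as the data move away from $\mathcal K_t$. The projection is also used with small probability on $\mathcal K_t$. Its bias there is cancelled by shifting the input of the determinantal mechanism in the opposite direction.

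**Theorem 2.** *Let $n\ge2$ and $t=18/\epsilon$, and let $r(x)$ be the $\ell_1$ distance from $x$ to $\mathcal K_t$. For all $A$ and $b$, there is a feasible $\epsilon$-private mechanism such that, for every $x\in\mathcal K$ and every $i$,*
$$|\mathcal B(x)_i|\le C\min\Big\{r(x),\frac{\ln n}\epsilon\Big\},\qquad\mathbb E|\mathcal M(x)_i-x_i|\le C\min\Big\{\frac1\epsilon+r(x),\frac{\ln n}\epsilon\Big\}.$$
*Here $C$ is a universal constant.*

The worst-case order cannot be improved. The next proposition adapts the packing argument of Abowd et al. [2021] from squared error to bias.

**Proposition 3.** *Let $\mathcal K=\{v\ge0:\sum_iv_i=T\}$ with $T\ge\ln(n-1)/(2\epsilon)$. If a feasible $\epsilon$-private mechanism is $\alpha$-fair at every $x\in\mathcal K$, then $\alpha\ge\ln(n-1)/(4\epsilon)$.*

## 8 Generalizations

**Gaussian noise.** Adding $\mathcal N(0,\sigma^2I)$ noise gives Rényi divergence $\nu\|x-x'\|_2^2/(2\sigma^2)$ at every order $\nu>1$. This is the guarantee of zero-concentrated DP [Bun and Steinke, 2016]. Once such noise has been added, exact unbiasedness is out of reach.

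**Proposition 4.** *No feasible post-processing of the Gaussian mechanism is unbiased on a non-empty relatively open subset of $\mathcal K$.*

A different mechanism does achieve it, with nearly the same privacy. It samples from a strongly log-concave density, as in Gopi et al. [2022], but tilts that density to have a prescribed mean.

**Theorem 3.** *Let $\sigma,t>0$ and suppose that $\mathcal K_t\neq\emptyset$. There is a feasible mechanism whose mean at $x$ is the Euclidean projection of $x$ onto $\mathcal K_t$. In particular, it is unbiased on $\mathcal K_t$. For all $x,x'\in\mathcal K$ and $\nu>1$,*
$$\operatorname{Cov}(\mathcal M(x))\preceq\sigma^2\Pi,\qquad D_\nu\big(\mathcal M(x)\,\|\,\mathcal M(x')\big)\le\Big(1+\frac{8\sigma^2}{t^2}\Big)^2\,\frac{\nu\|x-x'\|_2^2}{2\sigma^2}.$$

**Integer counts.** Suppose that $A$ is totally unimodular and $b$ is integral, as for a geographic hierarchy or a two-way table. For any output $Y$, the polytope $\{v:Av=b,\ \lfloor Y\rfloor\le v\le\lceil Y\rceil\}$ has integral vertices [Hoffman and Kruskal, 1956]. Releasing a random vertex with mean $Y$ preserves privacy, feasibility, and bias. It adds at most $1/4$ to the variance of each count.

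**Downstream decisions.** Budgets, floors, and caps on an allocation take the form $\mathcal K$ once slack variables are included. Suppose that a decision rule maps the data into $\mathcal K$ and is $\Delta$-Lipschitz in $\ell_1$. Apply Theorem 1 to its output, with parameter $\epsilon/\Delta$ and any $t>\Delta/\epsilon$. The resulting decision is $\epsilon$-private and feasible. Whenever all true allocations and slacks are at least $t$, every entity receives exactly its entitlement in expectation.

## 9 Discussion and Conclusion

The unfairness of projection has two parts. The part that arises on datasets with counts below about $1/\epsilon$ is inherent to privacy and non-negativity. The rest can be removed exactly, under any linear invariants, with little loss of accuracy when $\epsilon t$ is large.

These results concern exact distributions. On $\mathcal K_t$, the proof of Lemma 3 reduces sampling to one log-concave draw and one convex program with a separable objective. No running-time or finite-precision guarantee is proved here. It also remains open whether, for general invariants, a dimension-free threshold can be reached by post-processing Laplace noise alone.

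## A Missing Proofs

### Proof of Lemma 1

For $y>0$,
$$p_i(y)=\lambda^{-2}e^{-|y-x_i|/\lambda}\min\{y/\delta,1\}+\frac{\mathbf 1[y<\delta]\,G_i(y)}{y(\bar x_i-y)}.$$
As functions of $x_i$, both $G_i(y)$ and the first summand have logarithmic derivative in $[-1/\lambda,1/\lambda]$. For $y<\delta$, the logarithmic derivative of $1/(\bar x_i-y)$ lies in $[-1/\tau,0]$. Bounds on logarithmic derivatives are preserved by non-negative sums, so (3) gives the first claim.

It follows that $\ln(F_{x'}(y)/F_x(y))$ lies in an interval that does not depend on $y$ and has length $(2/\lambda+1/\tau)\|x-x'\|_1$. If $Ax=Ax'=b$, integration shows that $\ln(Z(x')/Z(x))$ lies in the same interval. Subtracting proves privacy. ∎

### Proof of Lemma 2

For $J\subseteq[n]$ with $|J|=d-1$, define $a_J\in\mathbb R^d$ by letting $\langle a_J,z\rangle$ be the determinant of $U_J$ with the row $z^\top$ appended. Put $c_J=Ua_J$. Then $c_J\in\mathcal L$, and its coordinates in $J$ are zero.

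Let $M=U^\top HU$. The matrix determinant lemma and Cauchy–Binet give
$$\det(M)\,z^\top M^{-1}z=\det(M+zz^\top)-\det M=\sum_J\langle a_J,z\rangle^2\prod_{i\in J}h_i(y_i).$$
Therefore
$$F_x\,\Sigma=\sum_JW_J\,c_Jc_J^\top,\qquad W_J(y)=\prod_{i\in J}p_i(y_i)\prod_{i\notin J}G_i(y_i).\tag{6}$$

Fix $J$ with $c_J\ne0$, and consider a line in $x+\mathcal L$ with direction $c_J$. The factors $p_i$ with $i\in J$ are constant on this line. Hence $W_J$ is locally Lipschitz along the whole line and decays exponentially. By (2), its derivative is almost everywhere $-W_J\,c_J^\top H(y-x)$ in the positive orthant, and zero outside it.

Integrate by parts on each such line and apply Fubini's theorem. All terms are integrable by the bounds on $p_i$ and $G_i$. This yields
$$\int_{\mathcal K}W_J\,c_J^\top H(y-x)\,\varphi(y_j)\,dy=\int_{\mathcal K}W_J\,c_J^\top e_j\,\varphi'(y_j)\,dy.$$
Multiply by $c_J$, sum over $J$, and use (6):
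$$\int_{\mathcal K}F_x\,\Sigma H(y-x)\,\varphi(y_j)\,dy=\int_{\mathcal K}F_x\,\Sigma e_j\,\varphi'(y_j)\,dy.$$
Since $\Sigma HU=U$ and $y-x\in\mathcal L$, one has $\Sigma H(y-x)=y-x$. This proves (4). Inequality (5) follows from its $j$-th coordinate and $\Sigma_{jj}\le1/h_j$. ∎

### Proof of Proposition 1

Taking $\varphi=1$ in (4) gives $\mathbb EY=x$. Taking $\varphi(y)=y-x_j$ for each $j$ gives $\operatorname{Cov}(Y)=\mathbb E\Sigma(Y)$.

Write $u=Y_j-x_j$ and $m_k=\mathbb E|u|^k$. Note that $1/h_j(Y_j)\le\lambda(\lambda+|u|)$. Applying (5) to the increasing function $u/(\lambda+|u|)$ gives
$$\mathbb E\frac{u^2}{\lambda+|u|}\le\mathbb E\frac{\lambda^2}{\lambda+|u|}.$$
This is equivalent to $m_1\le\lambda$. Hence $\operatorname{Cov}(Y)\preceq\mathbb EH(Y)^{-1}\preceq2\lambda^2I$. Since $Y-x\in\mathcal L$, multiplying by $\Pi$ on both sides gives $\operatorname{Cov}(Y)\preceq2\lambda^2\Pi$.

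For $k\ge2$, apply (5) to $\operatorname{sign}(u)|u|^{k-1}$:
$$m_k\le(k-1)\big(\lambda^2m_{k-2}+\lambda m_{k-1}\big).$$
Induction from $m_0=1$ and $m_1\le\lambda$ gives $m_k\le k!\lambda^k$. ∎

### Proof of Lemma 3

*A change of variables.* Define $R$ by $R(0)=R'(0)=0$ and $R''(u)=1/(\lambda(\lambda+|u|))$. For scalars $z\ge t$ and $y>0$, define
$$V_z(y)=\int_y^{\max\{y,\delta\}}\frac{a-y}{a(z-a)}\,da.$$
Both functions are convex and $C^1$, and $V_z''(y)=\mathbf 1[y<\delta]/(y(z-y))$ for $y\ne\delta$. Direct calculation gives
$$uR'(u)-R(u)=\frac{|u|}\lambda-\ln\Big(1+\frac{|u|}\lambda\Big),\qquad(y-z)V_z'(y)-V_z(y)=-\ln\min\Big\{\frac y\delta,1\Big\}.\tag{7}$$

For $u\in\mathcal L$ with $y=x+u>0$, put
$$\Phi_x(u)=\sum_i\big(R(u_i)+V_{\bar x_i}(x_i+u_i)\big),\qquad\theta_x(u)=U^\top\nabla\Phi_x(u).$$
The map $\theta_x$ is locally Lipschitz, and it is injective by strict convexity. Its Jacobian determinant is $\det(U^\top H(y)U)$ almost everywhere. Therefore
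$$Z(x)=\int_{\operatorname{range}\theta_x}\prod_iG_i(y_i)\,d\theta.\tag{8}$$

For a vector $z\ge t\mathbf 1$, define
$$\Psi_z(\theta)=\sup\{\langle U\theta,u'\rangle-\Phi_z(u'):u'\in\mathcal L,\ z+u'>0\}.$$
The function $R$ is strictly convex and superlinear, and $V_{z_i}'(0+)=-\infty$. Hence the supremum is attained at a unique interior point. In particular, $\theta_z$ maps onto $\mathbb R^d$.

*The comparison.* Let $\theta=\theta_x(u)$, and abbreviate $V_i=V_{\bar x_i}$. For $u'\in\mathcal L$, one has $\langle U\theta,u'\rangle=\sum_i(R'(u_i)+V_i'(y_i))u_i'$. Convexity gives
$$R'(u_i)u_i'-R(u_i')\le R'(u_i)u_i-R(u_i),$$
$$V_i'(y_i)u_i'-V_i(\bar x_i+u_i')\le V_i'(y_i)(y_i-\bar x_i)-V_i(y_i).$$
Summing over $i$ and using (7) gives
$$\Psi_{\bar x}(\theta)\le-\sum_i\ln G_i(y_i).$$
If $x=\bar x$, the choice $u'=u$ gives equality. By (8),
$$Z(x)\le\int_{\mathbb R^d}e^{-\Psi_{\bar x}(\theta)}\,d\theta=Z(\bar x).$$
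The equality case also shows that, for $z\ge t\mathbf 1$, the density $F_z/Z(z)$ corresponds to the log-concave density $e^{-\Psi_z}/Z(z)$ of $\theta$.

*The slopes.* The maximizer $u$ in the definition of $\Psi_z(\theta)$ is interior and varies continuously with $z$. With $y=z+u$, the envelope theorem gives
$$\frac{\partial\Psi_z(\theta)}{\partial z_i}=-\frac{\partial}{\partial z_i}\big[V_{z_i}(z_i+u_i)\big]=(y_i-z_i)\,\varphi(y_i)\ge0,$$
where $u$ is held fixed in the middle expression and
$$\varphi(y)=-\int_y^{\max\{y,\delta\}}\frac{da}{a(z_i-a)^2}.$$
This function satisfies $0\le\varphi'\le h_i/\tau$. Apply (5), with $b=Az$, to $\varphi(\max\{y,\xi\})$ and let $\xi\downarrow0$. Monotone convergence gives
$$0\le\frac1{Z(z)}\int\frac{\partial\Psi_z}{\partial z_i}\,e^{-\Psi_z}\,d\theta\le\frac1\tau.$$
By Tonelli's theorem, $Z$ is absolutely continuous in $z_i$, and the middle quantity equals $-\partial\ln Z/\partial z_i$ almost everywhere. ∎

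### Proof of Proposition 2

Apply (1) with $x'=x+av$. Unbiasedness and non-negativity give $a|v_i|\le(e^{\epsilon a}-1)x_i$ for $f(y)=y_i$. The choice $f(y)=y_i-x_i$ gives $a|v_i|\le(e^{\epsilon a}-1)\mathbb E|\mathcal M(x)_i-x_i|$. Divide by $a$ and let $a\downarrow0$. ∎

### Proof of Theorem 2

*Construction.* Rescale the counts so that $\epsilon=9$ and $t=2$. The mechanism $\mathcal M_1=\mathcal D_{1,1,1/2}$ is 4-private. By Proposition 1, it is unbiased at every $z\in\mathcal K_1$, and
$$\mathbb Ee^{|\mathcal M_1(z)_i-z_i|/2}\le2.\tag{9}$$

Let $\mathcal M_2$ add Laplace noise $\eta$ of scale 1 and return an $\ell_\infty$-nearest point of $\mathcal K$. It is 1-private, and
$$\mathbb E\|\mathcal M_2(x)-x\|_\infty\le2\,\mathbb E\|\eta\|_\infty\le\ell:=2(1+\ln n).$$
If $\mathcal K_2$ is empty, then $r=\infty$ and $\mathcal M_2$ suffices.

Otherwise, let $\beta(x)\in\mathcal L$ be the bias of $\mathcal M_2$, and put $N=n\ell+1$. Applying (1) over short segments shows that $x\mapsto\mathbb E\mathcal M_2(x)$ is $n\ell$-Lipschitz in $\ell_1$. Thus $\beta$ is $N$-Lipschitz. The map
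$$x\mapsto x^\circ=x-\beta(x)/N$$
is therefore 2-Lipschitz. It also satisfies $Ax^\circ=b$ and $\|x^\circ-x\|_1\le1$.

The mechanism outputs $\mathcal M_2(x)$ with probability $q(x)=1/(1+Ne^{-r(x)})$. Otherwise it outputs $\mathcal M_1(x^\circ)$.

*Privacy.* Both $\ln q$ and $\ln(1-q)$ are 1-Lipschitz. The two branches satisfy the privacy inequality with constants $1+1$ and $1+2\cdot4$. Hence the mixture is 9-private.

*Unbiasedness.* If $x\in\mathcal K_2$, then $x^\circ\in\mathcal K_1$ and $q=1/(N+1)$. The bias is $q\beta-(1-q)\beta/N=0$.

*Error.* Let $x'\in\mathcal K_2$ be nearest to $x$, and put $r=r(x)$ and $z=(x')^\circ\in\mathcal K_1$. Then $\|x^\circ-z\|_1\le2r$ and $|z_i-x_i|\le r+1$. Privacy and (9) give $\mathbb Ee^{|\mathcal M_1(x^\circ)_i-z_i|/2}\le2e^{8r}$. By Jensen's inequality, $\mathbb E|\mathcal M_1(x^\circ)_i-x_i|\le17r+3$. Hence
$$\mathbb E|\mathcal M(x)_i-x_i|\le q\ell+(1-q)(17r+3).$$
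The two terms are controlled by
$$q\ell\le\min\{\ell,e^r/n\}\le2+2\min\{r,\ln n\},$$
$$(1-q)r\le r\min\{1,Ne^{-r}\}\le\min\{r,\ln N\}.$$
Since $\ln N=O(\ln n)$, this proves the error bound. It also proves the bias bound when $r\ge1/9$. When $r<1/9$, inequality (1) and unbiasedness at $x'$ give
$$|\mathcal B(x)_i|\le r+(e^{9r}-1)\,\mathbb E|\mathcal M(x')_i-x_i'|=O(r).\qquad∎$$

### Proof of Proposition 3

The biases sum to zero, so each has absolute value at most $\alpha$. At $x=Te_1$, the expected outputs of the other counts sum to at most $\alpha$. Hence some $j\ne1$ has $\mathbb E\mathcal M(x)_j\le\alpha/(n-1)$.

Let $a=\ln(n-1)/(2\epsilon)$ and $x'=x+a(e_j-e_1)$. Then
$$a-\alpha\le\mathbb E\mathcal M(x')_j\le e^{2\epsilon a}\frac\alpha{n-1}=\alpha.\qquad∎$$

### Proof of Proposition 4

Let $\tilde x$ be the noisy data, let $\pi$ be the post-processing, and let $z$ be the projection of $\tilde x$ onto $\{Av=b\}$. The residual $\tilde x-z$ is independent of $z$, and its law does not depend on $x$. Thus $g(z)=\mathbb E[\pi(\tilde x)_1\mid z]$ is a non-negative function that does not depend on $x$.

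If $\pi$ is unbiased on an open set, then $g(z)-z_1$ has mean zero for all $x$ in that set. Completeness of the Gaussian location family forces $g(z)=z_1$ almost everywhere. But $z_1<0$ with positive probability. ∎

### Proof of Theorem 3

For $\theta\in\mathbb R^d$, define a density on $\mathcal K$ by
$$q_\theta(y)=\exp\Big(\langle U\theta,y\rangle-\frac{\|y\|_2^2}{2\sigma^2}-\Lambda(\theta)\Big)\prod_iy_i^3,$$
where $\Lambda$ is the log-normalizer. Put $C_\theta=\nabla^2\Lambda(\theta)=\operatorname{Cov}_\theta(U^\top Y)$. The proof uses four classical facts.

- The log-normalizer is finite everywhere, so the mean map is a diffeomorphism from $\mathbb R^d$ onto the relative interior of $\mathcal K$, with Jacobian $C_\theta$ [Barndorff-Nielsen, 1978].
- The density is $\sigma^{-2}$-strongly log-concave, so $C_\theta\preceq\sigma^2I$ [Brascamp and Lieb, 1976].
- Marginals of log-concave functions are log-concave [Prékopa, 1973].
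- If $f$ is integrable and log-concave on $[0,\infty)$, then $I_k=\frac1{k!}\int_0^\infty y^kf(y)\,dy$ is a log-concave sequence [Karlin et al., 1961].

By the third fact, $Y_i$ has density proportional to $y^3f(y)$ with $f$ integrable and log-concave. The fourth fact gives $I_1I_4^2\le I_3^3$. Therefore
$$\mathbb E[Y_i^{-2}]\,(\mathbb EY_i)^2=\frac{I_1}{6I_3}\Big(\frac{4I_4}{I_3}\Big)^2\le\frac83.$$

Let $S=-U^\top\nabla\ln q_\theta(Y)$. The density vanishes to third order on the boundary, so integration by parts gives
$$\mathbb E[U^\top(Y-\mathbb EY)S^\top]=I,\qquad\mathbb E[SS^\top]=U^\top\operatorname{diag}\big(\sigma^{-2}+3\,\mathbb EY_i^{-2}\big)U.$$
The Cauchy–Schwarz inequality yields $C_\theta^{-1}\preceq\mathbb E[SS^\top]$. Whenever the mean lies in $\mathcal K_t$, it follows that
$$C_\theta^{-1}\preceq(\sigma^{-2}+8t^{-2})I.$$

Let $\theta(x)$ be the parameter whose mean is the Euclidean projection of $x$ onto $\mathcal K_t$. The mechanism samples from $q_{\theta(x)}$, so it has the stated mean and covariance. Since $\mathcal K_t$ is convex and projection is non-expansive, the vector $v=\theta(x)-\theta(x')$ satisfies
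$$\|v\|_2\le(\sigma^{-2}+8t^{-2})\|x-x'\|_2.$$
Finally, expand $\Lambda$ around $\theta=\theta(x)$ and use $\nabla^2\Lambda\preceq\sigma^2I$:
$$D_\nu(q_\theta\|q_{\theta-v})=\frac{\Lambda(\theta+(\nu-1)v)-\nu\Lambda(\theta)+(\nu-1)\Lambda(\theta-v)}{\nu-1}\le\frac{\nu\sigma^2\|v\|_2^2}2.\qquad∎$$
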